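\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Iksg}{\hat I_{KSG}}
\newcommand{\Iknn}{\hat I_{kNN}}
\newcommand{\eps}{\varepsilon}

\title{Nearest-Neighbor Estimation of Mutual Information Needs\\
Samples Exponential in the Dual Total Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the measure of dependence that governs the sample size of $k$-nearest-neighbor estimators of mutual information (MI). Gao, Ver Steeg and Galstyan showed that these estimators need about $e^{I/(d-1)}$ samples when $d$ variables have mutual information $I$. We raise this to $e^{B}$, up to a factor polynomial in $B-I/(d-1)$, where $B$ is the dual total correlation. The new exponent is never smaller than the old one and can be $(d-1)^2$ times larger. For the KSG estimator the bound holds for every density, every $k$, and every rule for choosing neighbors. It follows from a stronger bound in terms of Wyner's common information, which improves the exponent even for two variables. Both bounds are sharp for every log-concave density: for fixed $d$ and $k$, and after the best rescaling of the variables, $\Theta(e^B)$ samples are necessary and sufficient, and common information determines the error at every sample size up to an additive constant.
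\end{abstract}

\section{Introduction}

Mutual information between continuous variables is commonly estimated from the $k$ nearest neighbors (kNN) of each sample point, most often by the KSG method of \citet{kraskov}. These estimators have difficulty with strong relationships. \citet{gvg} proved that, for any density on $\mathbb R^d$ with mutual information $I$, the naive kNN and KSG estimators can be within $\eps$ of $I$ only if
\begin{equation}\label{eq:old}
N\ \ge\ c\,\exp\Big(\frac{I-\eps}{d-1}\Big)+1 .
\end{equation}
Their argument bounds the largest value that the estimator can take on any data set. The KSG estimator approaches that value when all $d$ variables are nearly copies of one another. For other kinds of dependence, such as one variable being nearly a function of several others, Eq.~\ref{eq:old} turns out to be far from the truth.

We first prove a lower bound that takes the kind of dependence into account. We regard a neighbor of a sample point as a latent variable carrying about $\log(N/k)$ nats about that point, and show that the estimator reports little more than the dependence such a variable can explain. This replaces $I/(d-1)$ in Eq.~\ref{eq:old} by the dual total correlation $B$, which ranges from $I/(d-1)$ to $(d-1)I$. For five variables tied by one generic linear relation with noise $\eta$, the requirement grows from $\eta^{-1/4}$ to $\eta^{-4}$.

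We then show that the new exponent is the right one. We compute the error of both estimators, up to a constant, for every log-concave density and every sample size. If each variable is divided by its residual standard deviation given the others, $O(e^B)$ samples suffice. The customary normalization to unit variance can need $e^{(d-1)B}$.

Sec.~\ref{sec:def} defines the estimators and the measures of dependence. Sec.~\ref{sec:lim} gives the lower bounds and Sec.~\ref{sec:up} the matching upper bounds. Sec.~\ref{sec:ex} works out three examples, and Sec.~\ref{sec:rel} discusses earlier work.

\section{kNN-based Estimators and Measures of Dependence}\label{sec:def}

\subsection{Basic Definitions}

Let $X=(X_1,\dots,X_d)$, $d\ge2$, have law $P$ and density $p$. Its marginals have laws $P_j$, densities $p_j$ and distribution functions $F_j$. Logarithms are natural, $\log^+=\max(\log,0)$, and $H$ is differential entropy. The mutual information, or total correlation, is
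\[
I=I(X)=D(P\,\|\,P_1\otimes\dots\otimes P_d),
\]
and we assume throughout that it is finite. Let $X_{-j}$ be $X$ without its $j$th coordinate. The \emph{dual total correlation} \citep{han} and its excess over the old exponent are
\[
B=(d-1)I(X)-\sum_{j=1}^d I(X_{-j}),\qquad \Delta=B-\frac{I}{d-1}.
\]
When the entropies are finite, $B=\sum_jH(X_{-j})-(d-1)H(X)$.

For a random variable $W$ jointly distributed with $X$, let $I(X|W)$ be the average total correlation of the conditional law of $X$ given $W$. Expanding $D(P_{XW}\|P_1\otimes\dots\otimes P_d\otimes P_W)$ in two ways gives
\begin{equation}\label{eq:chain}
I(X)+I(X;W)=\sum_{j=1}^d I(X_j;W)+I(X|W).
\end{equation}
The dependence left unexplained by the best latent variable of $R\ge0$ nats is
\[
\Gamma(R)=\inf\{I(X|W):\ I(X;W)\le R\}.
\]
This is the inverse function of the relaxed Wyner common information \citep{wyner,liu,sula}. None of $I$, $B$, $\Gamma$ changes under invertible transformations of the individual variables. The next lemma collects standard consequences of the chain rule; compare \citet{austin} and \citet{li}.

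\begin{lemma}\label{lem:basic}
For all $R,t\ge0$:
(i) $I/(d-1)\le B\le(d-1)I$;
(ii) $\Gamma(R)\ge (B-R)/(d-1)$;
(iii) $\Gamma(R)\le\Gamma(R+t)+(d-1)t$.
\end{lemma}

\begin{proof}
(i) The upper bound is immediate. Since $I=I(X_{-j})+I(X_j;X_{-j})$, we have $B=\sum_lI(X_l;X_{-l})-I$. The chain rule, started at $X_j$, gives $I\le\sum_{l\ne j}I(X_l;X_{-l})$. Hence $B\ge I(X_j;X_{-j})$ for every $j$, and so $I\le(d-1)B$.

(ii) Eq.~\ref{eq:chain} for $X_{-j}$ gives $\sum_{l\ne j}I(X_l;W)\le I(X_{-j})+I(X;W)$. Summing over $j$ and using Eq.~\ref{eq:chain} for $X$ gives $(d-1)I(X|W)\ge B-I(X;W)$.

(iii) Let $R<I(X;W)=R'\le R+t$. Let $W'$ equal $W$ with probability $\theta=R/R'$, independently of $(X,W)$, and an erasure symbol otherwise. Then $I(X;W')=R$ and $I(X|W')=I(X|W)+(1-\theta)(I-I(X|W))$. By Eq.~\ref{eq:chain}, the last term is at most $(1-\theta)(d-1)R'\le(d-1)t$.
\end{proof}

\subsection{Naive kNN Estimator}

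Let $X^{(1)},\dots,X^{(N)}$ be i.i.d.\ from $P$, and let $1\le k<N$. Ties have probability zero and are ignored. Let $\Nb(i)$ index the $k$ nearest neighbors of $X^{(i)}$ in Euclidean distance. Let $r(i)$ be the distance to the $k$th neighbor, and $r_j(i)$ the $k$th-neighbor distance computed from coordinate $j$ alone. With $\psi$ the digamma function and $V_d$ the volume of the unit ball, the entropy estimator of \citet{kl} and \citet{singh} is
\[
\hat H(X)=\frac1N\sum_i\log\big((N-1)V_d\,r(i)^d\big)-\psi(k).
\]
The naive MI estimator is $\sum_j\hat H(X_j)-\hat H(X)$, that is,
\begin{equation}\label{eq:knn}
\Iknn=(d-1)\big(\log(N-1)-\psi(k)\big)+\log\frac{2^d}{V_d}-\frac1N\sum_{i,j}\log\frac{r(i)}{r_j(i)} .
\end{equation}

\subsection{KSG Estimator}

Here $\Nb(i)$ and $r(i)$ are defined with the max-norm. Put
\[
a_j(i)=\max_{l\in\Nb(i)}|X^{(l)}_j-X^{(i)}_j|,\qquad
n_j(i)=\#\{l\ne i:\ |X^{(l)}_j-X^{(i)}_j|\le a_j(i)\}\ \ge k .
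\]
The version of KSG studied by \citet{gvg} is
\begin{equation}\label{eq:ksg}
\Iksg=(d-1)\psi(N)+\psi(k)-\frac{d-1}{k}-\frac1N\sum_{i,j}\psi(n_j(i)).
\end{equation}
This formula makes sense for any \emph{neighbor rule}, by which we mean any measurable way of choosing, from the whole sample, sets $\Nb(i)$ of $k$ indices other than $i$.

\section{Sharper Limitations of kNN-based MI Estimators}\label{sec:lim}

For an accuracy $\eps\ge0$, write
\[
M=\frac{N-1}{k},\qquad \Lambda=\log M-\frac{I-\eps}{d-1},\qquad \Lambda_+=\max(\Lambda,0).
\]
Thus $\Lambda$ measures how far the sample size exceeds the requirement of Eq.~\ref{eq:old}. If $\eps\le I$, then $\Lambda_+\le\log N$.

\begin{theorem}\label{thm:knn}
Let $p$ be any density whose marginals are bounded and satisfy $\E\log(2+\|p_j\|_\infty|X_j-m_j|)\le\tau$ for some numbers $m_j$. For any $1\le k<N$, if $\Pr[\Iknn\ge I-\eps]\ge\delta>0$, then
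\begin{equation}\label{eq:wyner}
\Gamma(\log M)\ \le\ \eps+d\log(1+\Lambda_+)+C
\end{equation}
and
\begin{equation}\label{eq:main}
N\ \ge\ c\,k\,\frac{\exp\big(B-(d-1)\eps\big)}{(1+\Delta)^{d(d-1)}}+1,
\end{equation}
where $c,C>0$ depend only on $d$, $\delta$ and $\tau$.
\end{theorem}

The condition on the marginals places no restriction on the dependence between the variables. Appendix~\ref{app:knn} proves Theorem~\ref{thm:knn} and shows that it fails without such a condition. For KSG no condition is needed.

\begin{theorem}\label{thm:ksg}
For any density $p$, any $1\le k<N$ and any neighbor rule, if $\Pr[\Iksg\ge I-\eps]\ge\delta>0$, then $\Lambda\ge0$, and Eqs.~\ref{eq:wyner} and~\ref{eq:main} hold with $c,C>0$ depending only on $d$ and $\delta$.
\end{theorem}

The assertion $\Lambda\ge0$ is Eq.~\ref{eq:old} with $c=k$. The other two assertions rest on a lemma that turns neighbors into a latent variable. Define
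\[
\phi(x,y)=\sum_{j=1}^d\log^+\big(M|F_j(x_j)-F_j(y_j)|\big),\qquad
\bar\phi=\frac1{Nk}\sum_{i=1}^N\sum_{l\in\Nb(i)}\phi(X^{(i)},X^{(l)}).
\]

\begin{lemma}\label{lem:core}
For any neighbor rule, if an event $A$ has $\Pr[A]\ge\delta$ and $\E[\bar\phi\,|A]\le b$, then
\[
\Gamma(\log M)\le I-(d-1)\log M+b+d\log(1+b)+C(d,\delta).
\]
\end{lemma}

\begin{proof}
Draw the sample conditionally on $A$. Pick $i$ uniformly, then pick $l$ uniformly from $\Nb(i)$, and let $\nu$ be the law of $(X^{(i)},X^{(l)})$. Then $\int\phi\,d\nu\le b$. Bounding the sum over $l\in\Nb(i)$ by the sum over all $l\ne i$ gives the inequality of measures
\[
\nu\le\frac{N(N-1)}{Nk\delta}\,P\otimes P=\frac M\delta\,P\otimes P .
\]

The first marginal $\nu_1$ of $\nu$ need not equal $P$, so we correct it. The conditioned sample has divergence at most $\log(1/\delta)$ from $P^{\otimes N}$. Divergence from a product measure is superadditive over coordinates, and divergence is convex, so $D(\nu_1\|P)\le N^{-1}\log(1/\delta)$. With $g=d\nu_1/dP$, Pinsker's inequality gives $\int(1-g)_+\,dP\le\sqrt{\log(1/\delta)/(2N)}$. Let $(X,W)$ have the law
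\[
\nu'(dx,dy)=\min\{1,1/g(x)\}\,\nu(dx,dy)+(1-g(x))_+\,P(dx)P(dy).
\]
Now $X\sim P$ exactly. We have $\nu'\le(2M/\delta)P\otimes P$ and $0\le\phi\le d\log N\le d\sqrt{2N}$. Therefore
\[
I(X;W)\le D(\nu'\|P\otimes P)\le\log\frac{2M}{\delta},\qquad
\E\,\phi(X,W)\le b':=b+d\sqrt{\log(1/\delta)} .
\]

Next we show that $W$ is informative about each coordinate. For $\theta>0$, the function $q(t)=\max(1,|t|)^{-1-\theta}/(2+2/\theta)$ is a probability density on $\mathbb R$. Since $F_j(X_j)$ is uniform, $g_j(x_j,y)=Mq\big(M(F_j(x_j)-F_j(y_j))\big)$ satisfies $\int g_j(\cdot,y)\,dP_j\le1$ for every $y$. The Donsker--Varadhan inequality therefore gives $I(X_j;W)\ge\E\log g_j(X_j,W)$. Summing over $j$ with $\theta=1/(1+b')$,
\[
\sum_jI(X_j;W)\ge d\log M-(1+\theta)b'-d\log(2+2/\theta)\ge d\log M-b'-1-d\log(4+2b').
\]
By Eq.~\ref{eq:chain},
\[
\Gamma\Big(\log\frac{2M}\delta\Big)\le I(X|W)\le I-(d-1)\log M+\log\frac2\delta+b'+1+d\log(4+2b').
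\]
Lemma~\ref{lem:basic}(iii), with $t=\log(2/\delta)$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ksg}]
Comparing harmonic sums with integrals gives $\psi(N)-\psi(k)-1/k\le\log M$, and $\psi(n)-\psi(k)\ge\log(n/k)$ for $n\ge k$. Hence
\begin{equation}\label{eq:counts}
\Iksg\le(d-1)\log M-\frac1N\sum_{i,j}\log\frac{n_j(i)}k .
\end{equation}
The sum is nonnegative, so $\Lambda\ge0$.

To compare the counts with $\phi$, fix $j$ and label the sample so that $X_j^{(1)}<\dots<X_j^{(N)}$. Put
\[
u_i=F_j(X^{(i)}_j),\qquad G_i=\max_{l\ne i}\frac{(N-1)|u_i-u_l|}{|i-l|}.
\]
If $l\in\Nb(i)$, then $|i-l|\le n_j(i)$, and so
\begin{equation}\label{eq:rank}
\log^+(M|u_i-u_l|)\le\log^+G_i+\log\frac{n_j(i)}k .
\end{equation}

We bound $G_i$ by the Hardy--Littlewood covering argument. Given $\lambda>0$, call $i$ bad if some $l>i$ has $l-i<(N-1)(u_l-u_i)/\lambda$. Take the smallest bad $i$, remove the corresponding block $\{i,\dots,l-1\}$, and repeat with the smallest bad index that is at least $l$. The blocks cover the bad indices, and their increments $u_l-u_i$ sum to at most $1$. So at most $N/\lambda$ indices are bad. The case $l<i$ is symmetric, which gives $\#\{i:G_i>\lambda\}\le2N/\lambda$ and
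\[
\frac1N\sum_i\log^+G_i\le\int_0^\infty\min(1,2e^{-t})\,dt=1+\log 2 .
\]

By Eqs.~\ref{eq:counts} and~\ref{eq:rank}, on the event $A=\{\Iksg\ge I-\eps\}$ we have $\bar\phi\le(d-1)\Lambda+d(1+\log2)$. Since $I-(d-1)\log M+(d-1)\Lambda=\eps$, Lemma~\ref{lem:core} gives Eq.~\ref{eq:wyner}.

It remains to deduce Eq.~\ref{eq:main}. If $\Lambda>\Delta$, then $\log M>B-\eps/(d-1)$, which is stronger. Otherwise $\Lambda_+\le\Delta$, and Eq.~\ref{eq:wyner} with Lemma~\ref{lem:basic}(ii) gives
\[
B-\log M\le(d-1)\big(\eps+d\log(1+\Delta)+C\big).\qedhere
\]
\end{proof}

For fixed $d$, $k$, $\eps$ and $\delta$, Eq.~\ref{eq:main} exceeds Eq.~\ref{eq:old} by a factor of order $e^\Delta/(1+\Delta)^{d(d-1)}$. The old bound can therefore be tight only when $\Delta$ is bounded. The only facts used about $n_j(i)$ are that it is at least $k$ and at least the difference in rank between point $i$ and each of its neighbors. So the obstacle remains after a rank transform, after any data-dependent increasing transformation of each variable, and under any learned metric for selecting $\Nb(i)$.

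\section{Rescaled kNN-based Estimators}\label{sec:up}

In this section $d$ and $k$ are fixed, $p$ is log-concave, and $\hat I$ denotes either $\Iknn$ or $\Iksg$ with its usual neighbors. Constants never depend on $p$ or $N$.

\paragraph{The Error at Every Sample Size}
Write the covariance of $X$ as $\Sigma=O\,\mathrm{diag}(\sigma_i^2)\,O^\top$, with $O$ orthogonal and $\sigma_1\ge\dots\ge\sigma_d>0$. Put $v(t)=\prod_i\min(1,t/\sigma_i)$, and let $\rho\in(0,\sigma_1)$ solve $v(\rho)=1/N$. Define
\[
S=O\,\mathrm{diag}\big(\min(\sigma_i,\rho)^2\big)\,O^\top,\qquad\text{so that}\qquad \det S=\frac{\det\Sigma}{N^2}.
\]
This is the error covariance of reverse water-filling at rate $\log N$ \citep{cover}. Finally, put
\[
\beta_{KSG}=\frac12\log\frac{\prod_jS_{jj}}{\det S},\qquad
\beta_{kNN}=\frac12\log\frac{\rho^{2d}}{\det S}=\sum_i\log^+\frac\rho{\sigma_i},\qquad
K(\Sigma)=\prod_i\frac{\sigma_i}{\sigma_d}.
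\]
Hadamard's inequality and $S\preceq\rho^2\Id$ give $0\le\beta_{KSG}\le\beta_{kNN}$. We write $\beta$ for the one that corresponds to $\hat I$.

\begin{theorem}\label{thm:lc}
For every log-concave density and every $N>k$:
\begin{enumerate}
\item[(a)] $\E(\hat I-I+\beta)^2\le C(d,k)$.
\item[(b)] For every $\gamma>0$, if $N\ge C(d,k,\gamma)\,K(\Sigma)$, then $\E(\hat I-I)^2\le\gamma$.
\item[(c)] If all variables have unit variance and $\Pr[\hat I\ge I-\eps]\ge\delta$, then $N\ge c(d,k,\delta)\,e^{-(d-1)\eps}K(\Sigma)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lc}. On standardized data, the sample complexity of both estimators is thus $\Theta(K(\Sigma))$.

\paragraph{Choosing the Units}
The quantity $K(\Sigma)$ depends on the units of the variables, while $I$ does not. For a positive diagonal matrix $D$, let $\hat I^D$ be the estimator applied to the points $DX^{(i)}$. Algorithm~\ref{alg} chooses $D$ from the data. The diagonal entry $(\Sigma^{-1})_{jj}$ that it estimates is the reciprocal of the residual variance in the linear regression of $X_j$ on $X_{-j}$.

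\begin{algorithm}[h]
\caption{\textbf{Mutual Information Estimation with Residual Scaling}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} points $X^{(1)},\dots,X^{(N)}$, neighbor parameter $k$
\State Compute the sample covariance $\hat\Sigma$ of the first $\lfloor N/2\rfloor$ points
\State Set $D_{jj}=\sqrt{(\hat\Sigma^{-1})_{jj}}$ for $j=1,\dots,d$
\State \textbf{Output:} $\hat I^D$, computed from the remaining points
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
For every log-concave density, every $N>k$ and all $\eps,\delta>0$:
\begin{enumerate}
\item[(a)] $\big|\inf_D\E|\hat I^D-I|-\Gamma(\log N)\big|\le C(d,k)$.
\item[(b)] If $\Pr[\hat I^D\ge I-\eps]\ge\delta$ for some fixed $D$, then $N\ge c(d,k,\delta)\,e^{B-(d-1)\eps}$.
\item[(c)] If $N\ge C(d,k,\eps,\delta)\,e^B$, the output of Algorithm~\ref{alg} is within $\eps$ of $I$ with probability at least $1-\delta$.
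\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By part (c), no lower bound that is invariant under changes of units can exceed $e^B$ by more than a constant factor on any log-concave density. By part (a), $\Gamma$ is the right function in Eq.~\ref{eq:wyner}.

\section{Examples}\label{sec:ex}

Throughout this section $d$, $k$, $\eps$ and $\delta$ are fixed.

\paragraph{Synergistic relationships}
Let $X_1,\dots,X_{d-1},U$ be independent and uniform on $[0,1)$, and let $X_d=X_1+\dots+X_{d-1}+\eta U\bmod1$, with $\eta\to0$. Any $d-1$ of the $X_j$ are independent, so $I=\log(1/\eta)$ and $B=(d-1)I$. Eq.~\ref{eq:old} asks for $\eta^{-1/(d-1)}$ samples. Eq.~\ref{eq:main} asks for $\eta^{-(d-1)}$, up to a power of $\log(1/\eta)$.

Now take standard normal variables instead, with no reduction modulo $1$. Then $\det\Sigma=\eta^2$ and $(\Sigma^{-1})_{jj}\asymp\eta^{-2}$, so $e^I\asymp\eta^{-1}$ and $e^B\asymp\eta^{-(d-1)}$. By Theorem~\ref{thm:sharp}, the order $\eta^{-(d-1)}$ is exact.

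\paragraph{Irrelevant variables}
Let $X$ be Gaussian with unit variances, correlation $\sqrt{1-\eta^2}$ between $X_1$ and $X_2$, and all other correlations zero. Then $I=B=\log(1/\eta)$, but $K(\Sigma)\asymp\eta^{-(d-1)}$. Both standard estimators need $\Theta(\eta^{-(d-1)})$ samples, and Algorithm~\ref{alg} needs $\Theta(\eta^{-1})$.

\paragraph{Two variables}
For $d=2$ we have $B=I$, yet Eq.~\ref{eq:wyner} can give any multiple of $I$ as the exponent. Fix $m\ge1$ and let $q$ be an odd prime. Let $Y_1$ be uniform on $\mathbb F_q^{m+1}$, and let $Y_2=Y_1+(t,t\cdot t)$ with $t$ independent and uniform on $\mathbb F_q^m$. Divide $[0,1]$ into equal intervals indexed by $\mathbb F_q^{m+1}$, and draw each $X_j$ independently and uniformly from the interval indexed by $Y_j$. Then $I=\log q$.

We use a standard finite-field averaging estimate \citep{carbery}. With respect to the uniform probability measure, the operator $Tg(y)=\E[g(Y_2)|Y_1=y]-\E g(Y_2)$ has a kernel bounded by $q$, so $\|T\|_{1\to\infty}\le q$. Its nonzero Fourier multipliers are normalized Gauss sums, so $\|T\|_{2\to2}=q^{-m/2}$. The Riesz--Thorin theorem gives $\|T\|_{u\to u'}\le1$ for $u=(m+2)/(m+1)$ and its conjugate $u'$. Since averaging within intervals does not increase norms, $\E\, g_1(X_1)g_2(X_2)\le2\|g_1\|_u\|g_2\|_u$ for all $g_1,g_2\ge0$.

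Take $g_j=(dP_{X_j|W=w}/dP_j)^{1/u}$, apply the Donsker--Varadhan inequality, and average over $w$. This gives $I(X_1;W)+I(X_2;W)\le u(I(X;W)+\log2)$. By Eq.~\ref{eq:chain},
\[
\Gamma(R)\ge I-\frac R{m+1}-2\log2 .
\]
Eq.~\ref{eq:wyner} now forces $N\ge e^{(m+1-o(1))I}$ as $q\to\infty$. This holds for every ordering of the intervals and, for KSG, every neighbor rule.

\section{Related Work}\label{sec:rel}

\paragraph{MI estimators}
Theorems~\ref{thm:knn} and~\ref{thm:ksg} sharpen Theorems 2 and 3 of \citet{gvg}, the first under an added condition on the marginals. Eq.~\ref{eq:counts} is their argument with the counts retained. \citet{mcallester} bound distribution-free lower confidence bounds on MI by $O(\log N)$. That result concerns a different class of procedures, and it too is a ceiling that does not depend on the distribution. Convergence rates of kNN estimators under regularity assumptions are given by \citet{gov}, \citet{berrett} and \citet{zhao}, with constants that are not uniform as the density degenerates. \citet{gov} point out that thin rectangles make kNN entropy estimation arbitrarily slow.

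The closest work to Theorem~\ref{thm:lc} is by \citet{gorle}. For a Gaussian channel between two vectors, they find the exact limiting bias of the other version of KSG when $Ne^{-I}$ tends to a constant. This is more precise than Theorem~\ref{thm:lc}(a), but it is specific to that channel, where $e^I$ is already the right scale. They leave open consistency along all sequences with $Ne^{-I}\to\infty$ (their Remark 5.5). The end of Appendix~\ref{app:lc} settles this for the scalar channel. Our use of local Poisson limits and cone coverings follows \citet{penrose} and \citet{stone}.

\paragraph{Common information}
The common information of \citet{wyner} was extended to several variables by \citet{liu} and relaxed by \citet{sula}. The difference $I(X)-I(X|W)$ is the objective of correlation explanation \citep{corex}. \citet{li} show that $B$ is a lower bound on common information, and that the gap is bounded for log-concave densities. Their construction rescales the coordinates and then partitions into cubes, and it suggested the rescaling in Sec.~\ref{sec:up}. Lemma~\ref{lem:core} combines the codebook viewpoint of rate--distortion theory \citep{cover} with the variational bound of \citet{barber}. We know of no earlier bound on the sample size of an MI estimator in terms of $B$ or $\Gamma$.

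\section{Conclusion}

The number of samples that a kNN estimator needs is set by how much information it takes to explain the dependence among the variables. This can be far larger than the old exponent $I/(d-1)$, particularly for synergistic relationships. On log-concave densities a simple choice of units attains the bound.

Our constants depend on $d$, and we do not claim that the power of $1+\Delta$ in Eq.~\ref{eq:main} is optimal. The bounds are limitations of these estimators, and they do not apply to methods that rotate the local volume element, such as the correction of \citet{gvg} or the ellipsoids of \citet{lord}. Finding the corresponding exponent for those methods is a natural next problem.

\begin{thebibliography}{99}\small
\bibitem[Austin(2018)]{austin} T.~Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.
\bibitem[Barber and Agakov(2003)]{barber} D.~Barber and F.~Agakov. The IM algorithm: a variational approach to information maximization. \emph{NIPS}, 2003.
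\bibitem[Berrett et~al.(2019)]{berrett} T.~Berrett, R.~Samworth, and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Carbery et~al.(2008)]{carbery} A.~Carbery, B.~Stones, and J.~Wright. Averages in vector spaces over finite fields. \emph{Math. Proc. Cambridge Philos. Soc.}, 144, 2008.
\bibitem[Cover and Thomas(2006)]{cover} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Gao et~al.(2015)]{gvg} S.~Gao, G.~Ver~Steeg, and A.~Galstyan. Efficient estimation of mutual information for strongly dependent variables. \emph{AISTATS}, 2015. arXiv:1411.2003.
\bibitem[Gao et~al.(2018)]{gov} W.~Gao, S.~Oh, and P.~Viswanath. Demystifying fixed $k$-nearest neighbor information estimators. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem[Gorle and Weissman(2026)]{gorle} A.~Gorle and T.~Weissman. A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941, 2026.
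\bibitem[Han(1978)]{han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36, 1978.
\bibitem[Kim and Samworth(2016)]{kim} A.~Kim and R.~Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44, 2016. arXiv:1404.2298.
\bibitem[Kozachenko and Leonenko(1987)]{kl} L.~Kozachenko and N.~Leonenko. Sample estimate of the entropy of a random vector. \emph{Probl. Inf. Transm.}, 23, 1987.
\bibitem[Kraskov et~al.(2004)]{kraskov} A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger. Estimating mutual information. \emph{Phys. Rev. E}, 69:066138, 2004.
\bibitem[Li and El~Gamal(2016)]{li} C.~T. Li and A.~El~Gamal. Distributed simulation of continuous random variables. arXiv:1601.05875, 2016.
\bibitem[Liu et~al.(2010)]{liu} W.~Liu, G.~Xu, and B.~Chen. The common information of $N$ dependent random variables. arXiv:1010.3613, 2010.
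\bibitem[Lord et~al.(2017)]{lord} W.~Lord, J.~Sun, and E.~Bollt. Geometric $k$-nearest neighbor estimation of entropy and mutual information. arXiv:1711.00748, 2017.
\bibitem[McAllester and Stratos(2020)]{mcallester} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.
\bibitem[Penrose and Yukich(2003)]{penrose} M.~Penrose and J.~Yukich. Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.}, 13, 2003.
\bibitem[Singh et~al.(2003)]{singh} H.~Singh, N.~Misra, V.~Hnizdo, A.~Fedorowicz, and E.~Demchuk. Nearest neighbor estimates of entropy. \emph{Amer. J. Math. Management Sci.}, 23, 2003.
\bibitem[Stone(1977)]{stone} C.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.
\bibitem[Sula and Gastpar(2019)]{sula} E.~Sula and M.~Gastpar. On Wyner's common information in the Gaussian case. arXiv:1912.07083, 2019.
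\bibitem[Ver~Steeg and Galstyan(2014)]{corex} G.~Ver~Steeg and A.~Galstyan. Discovering structure in high-dimensional data through correlation explanation. \emph{NIPS}, 2014.
\bibitem[Wyner(1975)]{wyner} A.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21, 1975.
\bibitem[Zhao and Lai(2018)]{zhao} P.~Zhao and L.~Lai. Analysis of KNN information estimators for smooth distributions. arXiv:1810.11571, 2018.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:knn}}\label{app:knn}

Let $A=\{\Iknn\ge I-\eps\}$. Since $\log k-\psi(k)\le1$, Eq.~\ref{eq:knn} gives
\[
\frac1N\sum_{i,j}\log\frac{r(i)}{r_j(i)}\le(d-1)\Lambda+C(d)\qquad\text{on }A.
\]
Fix $j$, and put $y_i=\|p_j\|_\infty(X^{(i)}_j-m_j)$ and $t_i=\min(1,\|p_j\|_\infty r_j(i))$. Because $r(i)\ge r_j(i)$, every $l\in\Nb(i)$ satisfies
\[
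|F_j(X^{(i)}_j)-F_j(X^{(l)}_j)|\le\min\big(1,\|p_j\|_\infty r(i)\big)\le\frac{r(i)}{r_j(i)}\,t_i .
\]
So the $j$th term of $\phi(X^{(i)},X^{(l)})$ is at most $\log(r(i)/r_j(i))+\log^+(Mt_i)$.

The open interval $(y_i-t_i,y_i+t_i)$ contains fewer than $k$ of the other $y_l$. If it contains $z$, then $y_i$ is among the first $k$ points on one side of $z$. Hence no $z$ lies in more than $2k$ of these intervals. Integrating $(1+|z|)^{-2}$ over them gives $\sum_it_i/(2+|y_i|)^2\le2k$. By Jensen's inequality,
\[
\frac1N\sum_i\log^+(Mt_i)
\le\frac1N\sum_i\Big[\log\Big(1+\frac{Mt_i}{(2+|y_i|)^2}\Big)+2\log(2+|y_i|)\Big]
\le\log3+\frac2N\sum_i\log(2+|y_i|).
\]
Given $A$, the right side has expectation at most $\log3+2\tau/\delta$. Thus $\E[\bar\phi\,|A]\le(d-1)\Lambda+C(d,\delta,\tau)$. Lemma~\ref{lem:core} gives Eq.~\ref{eq:wyner}, and Eq.~\ref{eq:main} follows as in the proof of Theorem~\ref{thm:ksg}. \qed

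\paragraph{The dependence on $\tau$ cannot be removed}
Let $d=3$, $k=1$ and $m\to\infty$. Take three independent variables: $Y$ uniform on the triples in $\{0,\dots,m-1\}^3$ with sum divisible by $m$; $U$ uniform on $[1,2]^3$; and $L\in\{1,\dots,m\}$ with probabilities $\pi_m=1/2$ and $\pi_\ell=1/(2m-2)$ for $\ell<m$. Let $X=Y+4^{-L}U$. Each $X_j$ determines $(Y_j,L)$, so
\[
I=\log m+2H(L),\qquad B=2\log m+H(L),
\]
where $H(L)=\frac12\log m+O(1)$ is the discrete entropy of $L$.

Take $N=\lceil m^2\log^2m\rceil$. With probability tending to one, every value of $Y$ occurs at least twice with $L=m$, and then $r(i)\le4^{1-L_i}$ for all $i$. Put $\lambda_i=N\pi_{L_i}/m$, which exceeds $1$ for large $m$. A union bound gives $\Pr[r_j(i)\le4^{-L_i}/(t\lambda_i)]\le2/t$ for $t>2$. Consequently
\[
\frac1N\sum_i\log\frac{r(i)}{r_j(i)}\le\frac1N\sum_i\log\lambda_i+O_P(1)=\log\frac Nm-H(L)+O_P(1).
\]
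Eq.~\ref{eq:knn} now gives $\Iknn\ge I+H(L)-2\log\log m-O_P(1)$. So $\Pr[\Iknn\ge I]\to1$, although $N=e^{(4/5+o(1))B}$.

\section{Proof of Theorem~\ref{thm:lc}}\label{app:lc}

The constants $c,C>0$ depend only on $d$ and $k$, and $|\cdot|$ is the Euclidean norm. Let $Z=\mathrm{diag}(\sigma_i)^{-1}O^\top(X-\E X)$, with upper semicontinuous density $f$. Every such log-concave density with mean zero and identity covariance satisfies
\begin{equation}\label{eq:env}
f(z)\le Ce^{-c|z|}\ \text{ for all }z,\qquad f(z)\ge c\ \text{ for }|z|\le1/9
\end{equation}
\citep[Theorem 5 of the arXiv version]{kim}. Marginals of log-concave densities are log-concave. Steps 1--3 and 6 below hold in every dimension, including one, so they also apply to the marginals.

Call a positive random variable $T$, defined for each $(p,N)$, \emph{tame} if $\Pr[T\notin[1/t,t]]\le Ct^{-c}$ for all $t\ge1$. Products and quotients of tame variables are tame, and each moment of $\log T$ is bounded uniformly in $(p,N)$. We will use Chebyshev's inequality in the following form: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $4/\mu$. We take $X=X^{(1)}$, drop the argument $i=1$, and write
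\[
s_j=\sqrt{\Sigma_{jj}},\qquad w_j=\sqrt{S_{jj}}\le s_j,\qquad \mu_j=Nw_j/s_j .
\]

\subsection{Part (a)}

\paragraph{Step 1: $f(Z)=p(X)\sqrt{\det\Sigma}$ is tame.}
Indeed $f\le C$, and $\Pr[f(Z)<1/t]\le t^{-1/2}\int\sqrt f\le Ct^{-1/2}$. In particular, for every nonempty set $J$ of coordinates,
\begin{equation}\label{eq:ent}
\big|H(X_J)-\tfrac12\log\det\Sigma_J\big|\le C,
\end{equation}
where $\Sigma_J$ is the covariance of $X_J$.

\paragraph{Step 2: masses of balls.}
For closed balls $\mathcal B(x,u)$ in either norm, all $u>0$ and all $t\ge1$,
\begin{equation}\label{eq:ball}
P(\mathcal B(x,u))\le Cv(u),\qquad \Pr\big[P(\mathcal B(X,u))\le v(u)/t\big]\le Ct^{-c}.
\end{equation}
In $z$-coordinates the ball lies in a box with sides $2\sqrt d\,u/\sigma_i$. Since $f(z)\le C\prod_ie^{-c|z_i|}$, the first bound follows. For the second, tile $z$-space by boxes with sides $\min(1,u/\sigma_i)/\sqrt d$. The ball around a point contains the tile of that point. For $L\ge1$, at most $CL^d/v(u)$ tiles meet $[-L,L]^d$. So the tiles of mass at most $v(u)/t$ have total mass at most $CL^d/t+d/L^2$. Take $L=t^{1/(d+2)}$.

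\paragraph{Step 3: $r/\rho$ is tame, in either norm.}
The ratio $v(u)/u$ is nondecreasing on $(0,\sigma_1]$. Hence $v(\rho/t)\le1/(tN)$, and a union bound gives $\Pr[r<\rho/t]\le C/t$.

If $t\rho\le\sigma_1$, then $v(t\rho)\ge t/N$. By Eq.~\ref{eq:ball}, outside an event of probability $Ct^{-c}$, the number of other points in $\mathcal B(X,t\rho)$ is binomial given $X$ with mean at least $\sqrt t/2$. So $\Pr[r>t\rho]\le Ct^{-c}$. If instead $t\rho>\sigma_1$, then
\[
\Pr[r>t^2\rho]\le\Pr\Big[\max_{2\le l\le k+1}|X^{(l)}-X|>t\sigma_1\Big]\le\frac{2dk}{t^2}.
\]
This proves the claim. In dimension one it says that $Nr_j/s_j$ is tame.

\paragraph{Step 4: $a_j/w_j$ is tame.}
Let $Y_l=S^{-1/2}(X^{(l)}-X)$ and $Y^*=\max_{l\in\Nb(1)}|Y_l|$. Since $S^{-1}\preceq\rho^{-2}\Id+\Sigma^{-1}$,
\[
Y^*\le\sqrt d\,r/\rho+|Z^{(1)}|+\max_{l\in\Nb(1)}|Z^{(l)}| .
\]
If two points lie in the same open orthant with vertex $x$, their max-norm distance is less than the larger of their distances to $x$. So each sample point is a neighbor of at most $2^dk$ others. By exchangeability, $\E\sum_{l\in\Nb(1)}|Z^{(l)}|^2\le2^dkd$. With Step 3 this gives $\Pr[Y^*>t]\le Ct^{-c}$.

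Let $\zeta$ be the $j$th column of $S^{1/2}$ divided by $w_j$. It is a unit vector, and $a_j/w_j=\max_{l\in\Nb(1)}|\langle\zeta,Y_l\rangle|\le Y^*$. This bounds the upper tail. Given $X$, each $Y_l$ with $l\ge2$ has density at most $\|p\|_\infty\sqrt{\det S}\le C/N$. The set $\{y:|y|\le t,\ |\langle\zeta,y\rangle|\le t^{-d}\}$ has volume at most $C/t$. By a union bound over $l$,
\[
\Pr[a_j/w_j<t^{-d}]\le\Pr[Y^*>t]+C/t .
\]

\paragraph{Step 5: $n_j/\mu_j$ is tame.}
Let $n_j[u]=\#\{l\ge2:|X^{(l)}_j-X_j|\le u\}$, so that $n_j=n_j[a_j]$. By Step 4, $n_j[w_j/t]\le n_j\le n_j[tw_j]$ outside an event of probability $Ct^{-c}$. Since $\E\,n_j[tw_j]\le Ct\mu_j$, we get $\Pr[n_j>t^2\mu_j]\le Ct^{-c}$.

As $n_j\ge1$, the event $n_j<\mu_j/t^3$ is empty unless $\mu_j>t^3$. In that case apply Eq.~\ref{eq:ball} in dimension one. Outside an event of probability $Ct^{-c}$, the count $n_j[w_j/t]$ is binomial given $X$ with mean at least $\mu_j/(2t^2)\ge t/2$. For $t\ge4$, half of this mean is at least $\mu_j/t^3$. Hence $\Pr[n_j<\mu_j/t^3]\le Ct^{-c}+8/t$.

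\paragraph{Conclusion of (a).}
Write $\approx$ for equality up to a term of bounded $L^2$ norm. Apply Steps 3 and 5 to each summand in Eqs.~\ref{eq:knn} and~\ref{eq:ksg}, using $|\psi(n)-\log n|\le1$ and the triangle inequality in $L^2$:
\[
\Iknn\approx\sum_j\log\frac{s_j}\rho-\log N,\qquad
\Iksg\approx\sum_j\log\frac{s_j}{w_j}-\log N .
\]
By Eq.~\ref{eq:ent}, $I\approx\sum_j\log s_j-\log N-\frac12\log\det S$. Subtracting gives $I-\hat I\approx\beta$. \qed

\subsection{Part (b)}

It suffices to prove that $\E(\hat I-I)^2\to0$ along every sequence of pairs $(p,N)$ with $N/K(\Sigma)\to\infty$. Since $K\ge1$, we have $N\to\infty$. Since $v(\sigma_d)=1/K$, eventually $\rho<\sigma_d$, and then
\[
h:=\frac\rho{\sigma_d}=\Big(\frac KN\Big)^{1/d}\to0,\qquad w_j=\rho\le hs_j,\qquad
N\rho^d=\sqrt{\det\Sigma},\qquad \mu_j\ge\frac{N\rho}{\sigma_1}\ge h^{1-d}\to\infty .
\]

\paragraph{Step 6: the density is locally constant.}
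Where $f(z)>0$, let $\omega_u(z)=\sup_{|y|\le u}|\log f(z+y)-\log f(z)|$. Concavity gives $\log f(z+y)-\log f(z)\le\log f(z)-\log f(z-y)$. Therefore $f(z)e^{-\omega_u(z)}=\inf_{|y|\le u}f(z+y)$. For $\theta=9u<1$ and $|y|\le u$, log-concavity and Eq.~\ref{eq:env} give
\[
f(z+y)\ge f\Big(\frac z{1-\theta}\Big)^{1-\theta}f\Big(\frac y\theta\Big)^\theta\ge\Big(\frac cC\Big)^\theta f\Big(\frac z{1-\theta}\Big).
\]
Integrating, $\E e^{-\omega_u(Z)}\ge(c/C)^\theta(1-\theta)^d$, which tends to $1$ as $u\to0$. Take $u=Th$ for a fixed $T$. It follows that
\[
\sup_{|y-X|\le T\rho}\Big|\frac{p(y)}{p(X)}-1\Big|\to0\quad\text{in probability}.
\]
Since $\rho\le hs_j$, the same holds for each $p_j$.

\paragraph{Step 7: Poisson limit at two points.}
For $i=1,2$, put $\ell_i=(Np(X^{(i)}))^{-1/d}=\rho f(Z^{(i)})^{-1/d}$, so that $\ell_i/\rho$ is tame. Consider the point sets $\{(X^{(l)}-X^{(i)})/\ell_i:l\ne i\}$. Fix $T$. By Eq.~\ref{eq:ball}, the two balls $\mathcal B(X^{(i)},T\ell_i)$ are disjoint with probability tending to one. Given $X^{(1)}$ and $X^{(2)}$, the other $N-2$ points are independent. By Step 6 their density on either ball, after rescaling, is $(1+o_P(1))/N$ uniformly. The Poisson limit of the multinomial distribution shows that the two point sets, restricted to $\mathcal B(0,T)$, converge jointly in total variation to independent Poisson processes of unit intensity. Letting $T\to\infty$, the two configurations of the $k$ nearest points converge jointly in law.

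\paragraph{Step 8: the KSG estimator.}
Let $\iota(x)=\log\big(p(x)/\prod_jp_j(x_j)\big)$ and
\[
\xi_i=(d-1)\psi(N)+\psi(k)-\frac{d-1}k-\sum_j\psi(n_j(i))-\iota(X^{(i)}),
\]
so that $\Iksg=N^{-1}\sum_i(\iota(X^{(i)})+\xi_i)$. By Step 1, $\iota(X)$ has bounded variance, so its sample average minus $I$ tends to zero in $L^2$. By Steps 1 and 5 and $N\rho^d=\sqrt{\det\Sigma}$, we have $\E\xi_1^4\le C$. By exchangeability it remains to show that $\E\xi_1\xi_2\to0$. In view of the fourth moment bound, it is enough that $(\xi_1,\xi_2)$ converge in law to an independent pair with mean zero.

We have $N\rho\,p_j(X_j)=\mu_js_jp_j(X_j)\to\infty$ in probability. So Step 6 and Chebyshev's inequality give $n_j[t\rho]/(2N\rho\,p_j(X_j))\to t$ in probability for each $t>0$. By monotonicity in $t$, the convergence is uniform on compact subsets of $(0,\infty)$. Since $a_j/\rho$ is tame, $\psi(n_j)=\log(2Na_jp_j(X_j))+o_P(1)$. Therefore
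\[
\xi_i=\psi(k)-\frac{d-1}k-\sum_j\log\frac{2a_j(i)}{\ell_i}+o_P(1),\qquad i=1,2 .
\]
By Step 7 these variables have independent limits.

To compute the mean of the limit, define $r$ and $a_j$ for a unit Poisson process seen from the origin. Then $(2r)^d$ has the Gamma$(k,1)$ law, so $\E\log(2r)^d=\psi(k)$. Given $r$, the first $k-1$ points are uniform in the cube and the $k$th is uniform on its boundary. The coordinate normal to its face has $a_j=r$. In each other coordinate, $a_j/r$ is the maximum of $k$ independent uniform variables, so $\E\log(a_j/r)=-1/k$. Thus $\E\sum_j\log(2a_j)=\psi(k)-(d-1)/k$, and the limit has mean zero.

\paragraph{Step 9: the naive estimator.}
Write $\hat H(X)=N^{-1}\sum_i(-\log p(X^{(i)})+\xi_i)$, where now
\[
\xi_i=\log\big(V_d(r(i)/\ell_i)^d\big)-\psi(k)+\log\frac{N-1}N .
\]
By Steps 1 and 3, $\log p(X)$ has bounded variance and $\E\xi_1^4\le C$. By Step 7, $(\xi_1,\xi_2)$ converges in law to an independent pair. The pair has mean zero, because $V_dr^d$ has the Gamma$(k,1)$ law for a unit Poisson process. Hence $\hat H(X)-H(X)\to0$ in $L^2$. This argument does not use $\mu_j\to\infty$, so it also applies in dimension one, where $K=1$. Thus $\hat H(X_j)-H(X_j)\to0$ in $L^2$ for each $j$. \qed

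\subsection{Part (c)}

By (a) and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr[\hat I\ge I-\eps]\ge\delta\quad\Longrightarrow\quad\beta\le\eps+C/\sqrt\delta .
\end{equation}
We always have $S\succeq(\rho/\sigma_1)^2\Sigma$. With unit variances $\sigma_1^2\le d$, so $S_{jj}\ge\rho^2/d$ and $\beta_{kNN}\le\beta+\frac d2\log d$. Finally, since $\sum_i\log^+(\sigma_i/\rho)=\log N$,
\[
\log K(\Sigma)=\sum_{i<d}\Big(\log\frac{\sigma_i}\rho+\log\frac\rho{\sigma_d}\Big)\le\log N+(d-1)\beta_{kNN}.
\]
Combining these bounds proves (c). \qed

\paragraph{The other version of KSG}
The first estimator of \citet{kraskov} omits the term $(d-1)/k$ and replaces $n_j$ by $n_j'=1+\#\{l\ge2:|X^{(l)}_j-X_j|<r\}$. Almost surely $n_j\le n_j[r]\le n_j'\le n_j[r]+1$. So it is at most $\Iksg+(d-1)/k$, and Theorem~\ref{thm:ksg} applies to it with $\eps+(d-1)/k$ in place of $\eps$ in the conclusions.

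Theorem~\ref{thm:lc}(b) also holds for it. When $w_j=\rho$, Steps 5 and 8 apply with $r$ in place of $a_j$, and the limit $\psi(k)-\log(2r)^d$ has mean zero. The scalar channel of \citet{gorle} has $K(\Sigma)\asymp e^I$ as its noise vanishes. There the error therefore tends to zero in $L^2$ whenever $Ne^{-I}\to\infty$.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Rescaling the coordinates preserves log-concavity, $I$, $B$ and $\Gamma$. Under any rescaling, Theorem~\ref{thm:lc}(a) and $\beta\ge0$ give $\big|\E|\hat I-I|-\beta\big|\le C$.

\paragraph{Lower bound in (a), and part (b).}
Fix $D$ and rename $DX$ as $X$. Let $W=X+\rho G$, with $G$ an independent standard normal vector. Since Gaussians maximize entropy for a given covariance,
\[
I(X;W)\le\tfrac12\log\det(\Id+\Sigma/\rho^2)\le\log N+\tfrac d2\log2 .
\]
The best affine predictor of $X$ from $W$ has error covariance $(\Sigma^{-1}+\rho^{-2}\Id)^{-1}\preceq S$. Hence $H(X_j|W)\le\frac12\log(2\pi eS_{jj})$. By Eq.~\ref{eq:ent},
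\[
I(X|W)=\sum_jH(X_j|W)-H(X)+I(X;W)\le\beta_{KSG}+C .
\]
Lemma~\ref{lem:basic}(iii) gives $\Gamma(\log N)\le\beta+C$, which proves the lower bound in (a). Combining this with Eq.~\ref{eq:cheb} and Lemma~\ref{lem:basic}(ii) proves (b).

\paragraph{Upper bound in (a).}
Take any $W$ with $R:=I(X;W)\le\log N$. Each $H(X_j|W)=H(X_j)-I(X_j;W)$ is finite, so we may rescale the coordinates to make all of these entropies zero. Then $I(X|W)=R-H(X)$. Also, for every nonempty $J$,
\[
H(X_J)=I(X_J;W)+H(X_J|W)\le R .
\]
Expanding in principal minors and using Eq.~\ref{eq:ent},
\[
\prod_i\max(1,\sigma_i^2)\le\det(\Id+\Sigma)=1+\sum_{J\ne\emptyset}\det\Sigma_J\le Ce^{2R}.
\]
So $\sum_i\log^+\sigma_i\le R+C_0$ for a constant $C_0\ge0$. This implies $\sum_i\log^+(\sigma_ie^{-C_0})\le R\le\log N$, and hence $\rho\le e^{C_0}$. Therefore
\[
\beta\le\beta_{kNN}\le dC_0+\sum_i\log^+\frac1{\sigma_i}
=dC_0+\sum_i\log^+\sigma_i-\tfrac12\log\det\Sigma\le I(X|W)+C .
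\]
Taking the infimum over $W$ proves the upper bound.

\paragraph{Part (c).}
By Eq.~\ref{eq:env}, $Z$ has bounded fourth moments. Chebyshev's inequality, applied to the sample mean and second moments of $Z$, shows that $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-C/N$. On this event the rescaled covariance $\tilde\Sigma=D\Sigma D$ satisfies $\frac12\le(\tilde\Sigma^{-1})_{jj}\le2$ for all $j$. Its smallest eigenvalue is therefore at least $1/\mathrm{tr}\,\tilde\Sigma^{-1}\ge1/(2d)$, and so $K(\tilde\Sigma)\le(2d)^{d/2}(\det\tilde\Sigma)^{1/2}$.

Deleting row and column $j$ of $\tilde\Sigma$ leaves a matrix with determinant $(\tilde\Sigma^{-1})_{jj}\det\tilde\Sigma$. By Eq.~\ref{eq:ent},
\[
B=\tfrac12\log\det\tilde\Sigma+\tfrac12\sum_j\log(\tilde\Sigma^{-1})_{jj}+O(1)=\tfrac12\log\det\tilde\Sigma+O(1).
\]
Thus $K(\tilde\Sigma)\le Ce^B$. The remaining points are independent of $D$, so Theorem~\ref{thm:lc}(b) applies to them conditionally on $D$, with $\gamma=\eps^2\delta/2$, once $Ne^{-B}$ is large enough. The failure probability is then at most $\delta/2+C/N$. Since $B\ge0$, this is at most $\delta$ when the constant $C(d,k,\eps,\delta)$ is large enough. \qed

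\end{document}
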